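# Deciding Which Contradictions Are Provisional

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic paraconsistent logic UMLFI1 an update can resolve a contradiction. We call a contradiction *provisional* under an epistemic integrity constraint if, in every model of the constraint, some finite update model removes it while keeping the constraint and all consistent atomic facts. For S5 knowledge and any fixed number of at least two agents, we prove that provisionality is decidable and 2EXPTIME-complete. A provisional contradiction is resolved in all models of the constraint by a single computable update model. Exponentially many actions and doubly exponential modal depth suffice, and doubly exponential depth can be necessary. The method also applies to classical S5. There, it is 2EXPTIME-complete to decide whether some finite action model, with preconditions free of common knowledge, always turns common knowledge of one epistemic formula into common knowledge of another.

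## 1 Introduction

How can we tell that a contradiction will not last? On the epistemic reading of paraconsistency [4], a contradiction records a defect in our information that further inquiry may correct. The three-valued logic LFI1 was developed with this in mind, for databases whose contents conflict with their integrity constraints [3]. Ongaratto and van Ditmarsch [13] recently brought such corrections into the logic. Their system UMLFI1 adds knowledge and update models to LFI1, and their examples show contradictions arising and being resolved.

This lets us verify a proposed correction, but it does not tell us whether one exists. Without constraints the question is trivial, since we can overwrite every conflicting atom. With constraints, a change in one world may require a change in the worlds that an agent considers possible there, and so on without bound. The update must coordinate all these changes with finitely many formulas of finite depth.

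Finding an update that achieves a goal is known as *synthesis*. Van Ditmarsch and Kooi [8] construct updates between given finite epistemic states. Hales [10] constructs an action model that achieves a modal goal whenever it is achievable. French, Hales and Tay [9] treat K45 and S5 as well. Van Ditmarsch, van der Hoek, Kooi and Kuijer [7] treat arrow updates, and call the search for one update that succeeds everywhere *valid synthesis*. The constructions in [7, 9, 10] proceed by recursion on a goal of finite modal depth. An integrity constraint must hold throughout the resulting model. It is therefore a common knowledge goal, to which that recursion does not apply. To our knowledge, no decision procedure for valid synthesis with such goals was known.

Nearby problems are undecidable. Asking for one unconditional public assignment that makes a formula valid is modal unification. This is undecidable for K with the universal modality [17] and, as recently shown, for K itself [14]. Constant-time solvability of locally checkable problems on trees is also undecidable [1]. We reduce synthesis to a problem of the latter kind, with one additional property: its solutions are closed under union, because several actions can be executable in the same world.

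Several ideas in the proof have precedents. Blocks of bounded length are used in the theory of delay games on words [11, 12], and our lower bound adapts a reduction of Klein and Zimmermann [12]. Pumping and finite certificates for local problems on trees appear in [2, 6], and the existence of local sections on two-sided words is decided in [15]. Our simple messages play the role of crossing sequences for two-way automata [16].

**Our contributions.** We consider finite update models that must turn every model of one formula into a model of another, subject to restrictions on factual change that forbid making a consistent atom contradictory. We give a three-rule calculus that refutes exactly the unsolvable tasks of this kind over S5. It yields a doubly exponential decision procedure and a synthesis theorem (Theorem 23). We prove 2EXPTIME-hardness and a doubly exponential lower bound on depth, already for the provisionality of one atom (Theorem 26). The complexity result extends to classical synthesis with an outermost common knowledge operator in hypothesis and goal (Theorem 27), and to KB4 (Corollary 28).

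**Overview of the paper.** Section 2 defines provisional contradictions. Section 3 turns updates into local rules on trees. Section 4 presents the calculus and proves decidability. Section 5 proves the lower bounds. Section 6 treats common knowledge and faulty agents.

## 2 The logic UMLFI1 and provisional contradictions

### 2.1 Preliminaries

We use the semantics of [13]. Fix a finite set $N$ of agents with $|N|\ge2$. The language $\mathcal L_K$ is given by
$$\gamma::=p\mid\neg\gamma\mid\bullet\gamma\mid\gamma\wedge\gamma\mid K_i\gamma\qquad(i\in N).$$

**Definition 1 (Model).** A *model* $M=\langle W,\{\sim_i\}_{i\in N},\vartheta\rangle$ has equivalence relations $\sim_i$ on $W$ and values $\vartheta_w(p)\in\{0,\frac12,1\}$. Negation is $1-x$ and conjunction is minimum. The value of $\bullet\gamma$ is $1$ if $\gamma$ has value $\frac12$, and $0$ otherwise. Further,
$$\vartheta_w(K_i\gamma)=\min\{\vartheta_{w'}(\gamma):w'\sim_iw\}.$$
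The values $\frac12$ and $1$ are *designated*. We write $M\vDash\gamma$, and call $M$ a model of $\gamma$, if $\gamma$ is designated in every world.

Let $\circ\gamma:=\neg\bullet\gamma$, and let $\vee$ and $\hat K_i$ be the duals of $\wedge$ and $K_i$. Put
$$J_0\gamma:=\neg\gamma\wedge\circ\gamma,\qquad J_{1/2}\gamma:=\bullet\gamma,\qquad J_1\gamma:=\gamma\wedge\circ\gamma.$$
Then $J_x\gamma$ has value $1$ if $\gamma$ has value $x$, and value $0$ otherwise. Finally, $\gamma\to\delta:=J_0\gamma\vee\delta$, $\bot:=p\wedge J_0p$ and $\top:=\neg\bot$.

**Definition 2 (Update).** An *update model* $U=\langle E,\{\sim_i\}_{i\in N},\mathrm{pre},\mathrm{post}\rangle$ consists of a finite nonempty set of actions, equivalence relations on it, and formulas $\mathrm{pre}(e),\mathrm{post}(e)(p)\in\mathcal L_K$. We require $\mathrm{post}(e)(p)=p$ for all but finitely many $p$. The *depth* of $U$ is the greatest modal depth of these formulas.

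An action $e$ is *executable* at $w$ if $\mathrm{pre}(e)$ is designated there. The worlds of $M\otimes U$ are these pairs $(w,e)$. Its relations are defined componentwise, and $\vartheta_{(w,e)}(p)=\vartheta_w(\mathrm{post}(e)(p))$.

### 2.2 Tasks and repairs

**Definition 3 (Task).** A *task* is a tuple $\Pi=(\varphi,\alpha,\psi,\beta,\rho)$. Its first four components are formulas, with set of atoms $P_0$. For each $p\in P_0$, the relation $\rho_p\subseteq\{0,\frac12,1\}^2$ lists the permitted changes, and contains neither $(0,\frac12)$ nor $(1,\frac12)$. An update model $U$ *performs* $\Pi$ on $M$ if:

- **(T1)** $M\otimes U\vDash\psi$;
- **(T2)** $(\vartheta_w(p),\vartheta_{(w,e)}(p))\in\rho_p$ for all worlds $(w,e)$ of $M\otimes U$ and all $p\in P_0$;
- **(T3)** whenever $\alpha$ is designated at $w$, the formula $\beta$ is designated at some world $(w,e)$ of $M\otimes U$.

It *solves* $\Pi$ if it performs $\Pi$ on every model of $\varphi$. The *size* $n$ of $\Pi$ is the cardinality of the set $\Sigma$ of subformulas of $\varphi,\alpha,\psi,\beta$.

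**Definition 4 (Provisional contradiction).** The *repair of $\delta$ under $\varphi$* is the task $(\varphi,\top,\varphi\wedge\circ\delta,\top,\rho)$, where every $\rho_p$ consists of the identity and the pairs $(\frac12,0),(\frac12,1)$. A contradiction in $\delta$ is *provisional under $\varphi$* if, on every model of $\varphi$, some update model performs this task. Otherwise it is *eternal*.

Thus a repair can be carried out whichever world is actual. It keeps the constraint and all consistent atomic values, and it makes $\delta$ consistent everywhere. Like any update, it may inform agents, and they may observe it only partly.

### 2.3 Examples

**Example 5.** The Liar constraint $(p\to\neg p)\wedge(\neg p\to p)$ is designated only when $p$ has value $\frac12$. The contradiction in $p$ is eternal.

**Example 6.** The constraint $\hat K_ap\wedge\hat K_a\neg p$ requires that $a$ keep both answers open. Take two actions with precondition $\top$ that no agent can distinguish. One assigns $J_1p$ to $p$, and the other assigns $\neg J_0p$. They repair $p$ in every model of the constraint, so the contradiction is provisional. No single action repairs the one-world model in which $p$ has value $\frac12$.

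**Example 7.** Call $w'$ a *successor* of $w$ if $w\sim_aw'$ and $r$ changes from $1$ to $0$, or $w\sim_bw'$ and $r$ changes from $0$ to $1$. Put
$$\Diamond\gamma:=(r\wedge\hat K_a(\neg r\wedge\gamma))\vee(\neg r\wedge\hat K_b(r\wedge\gamma)),$$
$$\varphi:=\circ r\wedge\Diamond\top\wedge(J_0p\to\Diamond J_0p)\wedge(J_1p\to\Diamond J_1p).$$

In every *finite* model of $\varphi$ we can repair $p$. Each world starts an infinite successor path on which $p$ takes values in $\{x,\frac12\}$, for some $x\in\{0,1\}$. In a finite model this property is expressed by a formula $\theta_x$, since a long enough finite path contains a cycle. Use two publicly distinguishable actions, with preconditions $\theta_x$, that set $p$ to $x$.

Nevertheless the contradiction is eternal. Consider the disjoint union of all rays $w_0\sim_aw_1\sim_bw_2\cdots$ in which $r$ is $1$ at even and $0$ at odd positions, and $p$ is $\frac12$ on an initial segment and constantly $0$ or constantly $1$ afterwards. Given an update, take two rays with equally long initial segments, longer than its depth, and with different final values. An action executable at one origin is executable at the other, and gives $p$ the same value. In a repair, $\varphi$ would propagate this value along both rays. This violates (T2) on one of them.

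## 3 Update models as local rules

Fix a task $\Pi$ throughout Sections 3 and 4.

### 3.1 Types and trees

**Definition 8 (Type).** A *type* is a map $t:\Sigma\to\{0,\frac12,1\}$ that obeys the truth tables and satisfies $t(K_i\gamma)\le t(\gamma)$. Write $t\sim_it'$ if $t$ and $t'$ agree on all $K_i\gamma\in\Sigma$. A set of types is *$i$-closed* if for each member $t$ and each $K_i\gamma\in\Sigma$ it contains a *witness*, that is, a type $t'\sim_it$ with $t'(\gamma)=t(K_i\gamma)$.

Let $Q$ be the set of types designating $\psi$. Let $T$ be the largest set of types designating $\varphi$ that is $i$-closed for all $i$.

Unions of $i$-closed sets are $i$-closed, so $T$ exists. It is computed by repeatedly deleting types that lack a witness. It contains the type of every world in a model of $\varphi$. If $T$ is empty, every update solves $\Pi$, so we assume that it is not. Note that $|T|,|Q|\le3^n$.

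**Lemma 9 (Truth).** Assign a type $t_w$ to each world of a model. Suppose that $t_w$ agrees with $\vartheta_w$ on $P_0$, that $w\sim_iw'$ implies $t_w\sim_it_{w'}$, and that the types assigned in each $\sim_i$-class form an $i$-closed set. Then $t_w$ agrees with $\vartheta_w$ on $\Sigma$.

*Proof.* By induction on formulas. For $K_i\gamma$, every $w'\sim_iw$ satisfies $t_{w'}(\gamma)\ge t_{w'}(K_i\gamma)=t_w(K_i\gamma)$, and a witness gives equality. ∎

**Definition 10 (Tree).** A *tree* is a connected acyclic graph whose nodes are *worlds* and *classes*. Each edge joins a world to a class and has a *colour* in $T\times N$.

- A world has a type $t\in T$. It has one edge of colour $(t,i)$ for each $i\in N$, and no others.
- A class belongs to an agent $i$. It has $n+1$ edges, of colours $(t_0,i),\dots,(t_n,i)$. The types $t_j$, not necessarily distinct, are pairwise $\sim_i$-related and form an $i$-closed set.

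Every node has degree at least two. Every colour $(t,i)$ occurs at some permissible class: take $t$ and its witnesses, and pad with copies of $t$.

We regard a tree as a model. Two worlds are $\sim_i$-related if they share a class of agent $i$. Atoms in $P_0$ take their values from the types, and other atoms have value $0$. By Lemma 9, this is a model of $\varphi$ in which each world has its assigned type.

**Definition 11 (Piece).** The *sort* of a directed edge $d$ is its colour together with its direction, towards the world or towards the class. We write $\bar d$ for the reversed edge and $\bar s$ for the reversed sort. The *branch* at $d$ consists of $d$ and everything beyond it.

A *piece* is a finite connected set of nodes of a tree, together with their edges. An edge with only one end in the piece is *open*. In a *rooted piece*, one open edge is the *root* and the others are *holes*. All its edges are directed so that the root points into the piece and the holes point out. A single directed edge also counts as a rooted piece, being both root and hole. The sort of a rooted piece or branch is that of its first edge.

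The *depth* of an edge is the number of nodes separating it from the root. A rooted piece is *$k$-deep* if all its holes have depth at least $k$. We write $d|k$ for the branch at $d$ cut off at depth $k$. The *$k$-neighbourhood* of $d$ consists of $d|k$ and $\bar d|k$.

The conditions on a node concern only the colours of its own edges. Hence pieces and branches can be glued along matching sorts, and there is a branch of every sort.

**Definition 12 (Local rule).** A *labelling* of a tree or piece assigns a subset of $Q$ to each edge. It is *valid* if:

- **(L1)** at a world of type $t$ all edges have the same label, and each $q$ in this label satisfies $(t(p),q(p))\in\rho_p$ for all $p\in P_0$;
- **(L2)** at a class of agent $i$, the union of the labels is $i$-closed.

A label on an edge of colour $(t,i)$ is *adequate* if $t(\alpha)=0$ or some member of the label designates $\beta$.

A *local rule of radius $k$* gives every tree a valid labelling with adequate labels, such that the label of an edge depends only on its $k$-neighbourhood up to isomorphism.

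Valid labellings are closed under edgewise union, and the everywhere empty labelling is valid. Supersets of adequate labels are adequate.

### 3.2 From updates to local rules and back

**Lemma 13.** If on every model of $\varphi$ some update model performs $\Pi$, then there is a local rule.

*Proof.* Take the disjoint union of all trees, up to isomorphism. An update $U$ performing $\Pi$ on this model performs it on each tree. Label the edges at a world $v$ by the set of types of the worlds $(v,e)$ of the product. This is a subset of $Q$ by (T1). It satisfies (L1) by (T2), and it is adequate by (T3).

The pairs lying over a class of agent $i$ form a union of $\sim_i$-classes of the product. This gives (L2). Finally, the label at $v$ depends only on the worlds within $\mathrm{depth}(U)+n$ accessibility steps of $v$. ∎

**Lemma 14.** From a local rule of radius $k\ge1$ one can construct a solution of $\Pi$ with at most $3^n$ actions and depth at most $k+n$, in which every postcondition for $p$ is $\top$, $\bot$ or $p$.

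*Proof.* A *pattern* is the subtree spanned by the worlds within $k$ accessibility steps of a central world. There are finitely many patterns up to isomorphism, and each determines the label at its centre.

A *homomorphism* from a pattern or tree to a model is a map on worlds preserving types and the relations $\sim_i$. For a world $v$ of type $t$ in a pattern, define from the outside inwards
$$\chi_v:=\bigwedge_{\gamma\in\Sigma}J_{t(\gamma)}\gamma\ \wedge\ \bigwedge_{i,v'}\hat K_i\chi_{v'},$$
where $v'$ ranges over the worlds $\sim_i$-related to $v$ that are one step further from the centre. The formula of the centre has depth at most $k+n$. It is designated at $w$ exactly when some homomorphism sends the centre to $w$.

Let the actions of $U$ be the types, with the relations of Definition 8. Let $\mathrm{pre}(q)$ be the disjunction of the formulas of the patterns whose central label contains $q$. For $p\in P_0$, let $\mathrm{post}(q)(p)$ be $\bot$, $p$ or $\top$ according as $q(p)$ is $0$, $\frac12$ or $1$.

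Let $M\vDash\varphi$. Every homomorphism from a pattern to $M$ extends to some tree containing the pattern. Indeed, suppose that a world mapped to $w$ still lacks its class for $i$. Attach a class with $n$ new worlds, mapped to witnesses in the $\sim_i$-class of $w$ and padded with $w$ itself. Repeat this indefinitely. The same construction shows that every world of $M$ is the image of a world of some tree. Consequently:

> The action $q$ is executable at $w$ iff some homomorphism from a tree to $M$ sends a world whose label contains $q$ to $w$.

Assign the type $q$ to each world $(w,q)$ of $M\otimes U$. By (L1), $(\vartheta_w(p),q(p))\in\rho_p$. In particular $q(p)=\frac12$ implies $\vartheta_w(p)=\frac12$. So $\vartheta_{(w,q)}(p)=q(p)$, and (T2) holds.

Let $K_i\gamma\in\Sigma$, and take a tree and a world $v$ showing that $q$ is executable at $w$. By (L2), the label of some $v'\sim_iv$ contains a witness $q'$ for $q$ and $K_i\gamma$. If $w'$ is the image of $v'$, then $(w',q')$ belongs to the product and is $\sim_i$-related to $(w,q)$. By Lemma 9, $(w,q)$ has type $q$. Now (T1) follows from $q\in Q$, and (T3) from adequacy. ∎

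## 4 A calculus for eternal contradictions

### 4.1 Messages and rules

**Definition 15 (Message).** A *message* on a finite set $Z$ is a family of subsets of $Z$ that contains $\emptyset$ and is closed under union.

For $z\in Z$ and $Y\subseteq Z$, a set $X$ satisfies the *clause* $z\Rightarrow Y$ if $z\notin X$ or $X\cap Y\ne\emptyset$. A message satisfies a clause if all its members do. A message is *simple* if it is the family of all sets satisfying some list of clauses in which the heads $z$ are distinct and the bodies $Y$ are linearly ordered by inclusion.

There are at most $2^{|Z|(|Z|+1)}$ simple messages on $Z$. The next lemma shows that simple conclusions only need simple premises.

**Lemma 16 (Simple premises).** Let $\Gamma$ be a message on $V$, and let $Z,Z_1,\dots,Z_r\subseteq V$. Let $m_j$ be a message on $Z_j$ and $c$ a simple message on $Z$. Suppose that
$$X\in\Gamma\text{ and }X\cap Z_j\in m_j\text{ for all }j\quad\text{imply}\quad X\cap Z\in c.$$
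Then the same implication holds for some simple messages $c_j\supseteq m_j$, at most $|V|$ of which differ from the full family $\mathcal P(Z_j)$.

*Proof.* Let $Y_1\subseteq Y_2\subseteq\cdots$ be the bodies of the clauses defining $c$. We grow a set $S$, initially empty, in rounds. In round $l$, first add $Y_l$. Then, as long as possible, add an element $v\notin S$ such that either

- $\Gamma$ satisfies $v\Rightarrow S$, or
- for some $j$ we have $v\in Z_j$ and $m_j$ satisfies $v\Rightarrow S\cap Z_j$.

In the second case, record that clause for one such $j$. Let $c_j$ be defined by the clauses recorded for $j$. It is simple and includes $m_j$. At most $|V|$ clauses are recorded in all.

At the end of round $l$, each $v\notin S$ lies in a member of $\Gamma$ disjoint from $S$. So $V\setminus S\in\Gamma$, by closure under union. Likewise $Z_j\setminus S\in m_j$ for all $j$. Hence $Z\setminus S\in c$. It follows that $z\in S$ for every defining clause $z\Rightarrow Y_l$ of $c$.

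Now let $X\in\Gamma$ satisfy all recorded clauses. If $X$ misses $Y_l$, it misses $Y_1,\dots,Y_l$. By induction it then misses every element added in the first $l$ rounds, and in particular each such $z$. Thus $X\cap Z\in c$. ∎

A *judgement* is a pair $(s,m)$ of a sort and a message on $Q$. Its intended meaning is that some branch of sort $s$ confines the label of its first edge to $m$, whatever lies on the other side.

A *boundary* $\mu$ for a rooted piece $B$ assigns a message on $Q$ to each hole. Together with the sorts of the holes, it gives a list of judgements. A labelling $\lambda$ *respects* $\mu$ if $\lambda(h)\in\mu(h)$ for each hole $h$. Let $B[\mu]$ be the set of root labels of the valid labellings that respect $\mu$.

**Definition 17 (Calculus).** Let $k\ge1$, and let $B$ be a rooted piece of sort $s$. The *$k$-rules* infer the following messages, with sort $s$.

- **Propagation.** From a boundary $\mu$, infer $B[\mu]$.
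- **Meet.** If $B$ is $k$-deep, then from boundaries $\mu$ and $\mu'$, infer $B[\mu]\cap B[\mu']$.
- **Transfer.** Let $B$ arise from a rooted piece $B_0$ by attaching a $k$-deep piece at each hole. Let $X$ be a set of holes of $B_0$, each of depth at least $k$. From boundaries $\mu,\mu'$ for $B$ and a judgement $(\bar s,m)$, infer the set of all $\lambda(\mathrm{root})$ such that:
  - $\lambda$ and $\lambda'$ are valid labellings of $B$ respecting $\mu$ and $\mu'$ respectively;
  - $\lambda$ and $\lambda'$ agree on $X$;
  - $\lambda'(\mathrm{root})\in m$.

The *$k$-derivable* judgements form the least set that contains every $(s,\mathcal P(Q))$, and contains $(s,c)$ whenever $c$ is simple and includes a message of sort $s$ inferred by a $k$-rule from members of the set.

A *$k$-clash* is a pair of $k$-derivable judgements $(s,c)$ and $(\bar s,c')$ such that $c\cap c'$ contains no label adequate for their colour.

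Each inferred family is a message. Lemma 16 applies to every rule, as follows. Take $V=(\text{edges of }B)\times Q\times\{0,1\}$, so that subsets of $V$ are pairs of labellings. Let $\Gamma$ express validity and the required agreement, which for Meet is agreement at the root. Each premise constrains one copy of $Q$ in $V$, and the conclusion is a projection onto one copy.

### 4.2 Soundness and completeness

**Theorem 18 (Soundness).** If there is a local rule of radius $k$, there is no $k$-clash.

*Proof.* Say that a branch *enforces* $m$ if, in every tree containing it, the local rule labels its first edge with a member of $m$. We show that every $k$-derivable judgement is enforced by a branch of its sort. This is clear for $\mathcal P(Q)$, and it is preserved by enlarging the message.

For a boundary $\mu$ of enforceable judgements, let $B^\mu$ be the branch obtained by attaching enforcing branches at the holes of $B$. In every tree containing $B^\mu$, the labelling of $B$ is valid and respects $\mu$. This settles **Propagation**.

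**Meet.** In a tree containing $B^\mu$, replace this branch by $B^{\mu'}$. The $k$-neighbourhood of the root is unchanged, and so is its label. That label therefore lies in $B[\mu]\cap B[\mu']$.

**Transfer.** Let $\lambda$ be the labelling of $B$ in any tree containing $B^\mu$. Let $\lambda'$ be its labelling in the tree formed by gluing $B^{\mu'}$ to a branch enforcing $(\bar s,m)$. Then $\lambda'(\mathrm{root})\in m$. The $k$-neighbourhood of each edge in $X$ lies within $B$, so $\lambda$ and $\lambda'$ agree on $X$. Hence $B^\mu$ enforces the conclusion.

Finally, glue two branches enforcing $(s,c)$ and $(\bar s,c')$. The label of their common edge is adequate and lies in $c\cap c'$. ∎

For completeness, fix $k$. Call a judgement $(s,m)$ *forced* if $(s,c)$ is $k$-derivable for every simple $c\supseteq m$. We omit the sort when it is clear.

**Lemma 19.** The message $\mathcal P(Q)$ is forced, and forced messages are closed under enlargement and under the $k$-rules. If there is no $k$-clash, any two forced messages of opposite sorts share an adequate label.

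*Proof.* The claims about $\mathcal P(Q)$ and enlargement are immediate. Suppose that a simple $c$ includes the conclusion of a rule with forced premises. By Lemma 16 it still does so after the premises are replaced by suitable simple supersets. These are derivable, and hence so is $c$.

Suppose that forced messages $m,m'$ of opposite sorts, with colour $(t,i)$, share no adequate label. Both contain $\emptyset$, so $t(\alpha)\ne0$. The inadequate labels then form the simple message defined by the clauses $q\Rightarrow\emptyset$ for $q(\beta)\neq0$. Lemma 16 gives simple supersets of $m$ and $m'$ that share no adequate label. These form a clash. ∎

Put $D=(|Q|+1)k$. For a directed edge $d$ of a tree, define
$$G(d)=\bigcap\{(d|D)[\mu]:\mu\text{ is a boundary of forced messages}\}.$$

**Lemma 20.** $G(d)$ is forced.

*Proof.* We first show by induction on $j$ that $\bigcap_{l\le j}(d|r)[\mu_l]$ is forced whenever $r\ge jk$ and the boundaries $\mu_1,\dots,\mu_j$ are forced. For $j=0$ the intersection is $\mathcal P(Q)$. For $j>0$ and each hole $h$ of $d|k$, put
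$$\mu(h)=\bigcap_{l<j}(h|(r-k))[\mu_l],\qquad\mu'(h)=(h|(r-k))[\mu_j],$$
with the boundaries suitably restricted. These messages are forced, by induction and by Propagation. By Meet, $(d|k)[\mu]\cap(d|k)[\mu']$ is forced. It is included in the required intersection.

Now let $c\supseteq G(d)$ be simple. By Lemma 16 with $V=Q$, it includes the intersection of at most $|Q|$ of the messages defining $G(d)$. That intersection is forced, so $c$ is derivable. ∎

**Theorem 21 (Completeness).** If there is no $k$-clash, there is a local rule of radius $9(|Q|+2)k$.

*Proof.* Put $H=D+k$. We first construct a valid labelling from an auxiliary choice of heights, and then eliminate the choice by taking a union.

A *height function* assigns integers to the edges of a tree, subject to two conditions. At each node one edge, its *top* edge, has some height $j$, and the other edges have height $j+1$. Each edge is the top edge of exactly one of its ends. A directed edge points *down* if it points to that end, and *up* otherwise. Since all degrees are at least two, heights satisfying these conditions on a piece can be extended, node by node, to any tree containing it.

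Fix a height function $\eta$. An edge is a *cut* if its height is $0$ modulo $2H$, and a *seam* if its height is $H$ modulo $2H$. Severing the tree at the seams gives finite pieces called *blocks*. Severing it at the cuts gives finite pieces called *regions*. Thus cuts run through the middle of blocks, and seams through the middle of regions.

Give each open edge of a block $A$, directed outwards as $u$, the message $G(u)$. Let $g_A$ be the largest valid labelling of $A$ respecting these messages. For a cut $x$ of $A$, put $g(x)=g_A(x)$. We use two further notations.

- For a directed edge $d$ of a block $A$, let $A(d)$ be the message propagated to $d$ through the part of $A$ beyond $d$, from the boundary $G$. It is forced, by Lemmas 19 and 20.
- For a directed edge $d$ of a region $R$, define $R(d)$ in the same way, with the boundary that allows at each hole $x$ exactly the subsets of $g(x)$.

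Consider a region $R$. Subtracting a multiple of $2H$, assume that its top edge $x_0$ has height $0$. Its seams have height $H$, and its other open edges have height $2H$.

**Step 1. If $d$ points down in $R$ and has height at most $H+D$, then $R(d)$ is forced.**

By Propagation it suffices to treat height exactly $H+D$. Let $A$ be the block containing $d$, and let $B$ be the part of $A$ beyond $d$. Take $B_0=d|k$, and let $X$ consist of all its holes. These are cuts, and the pieces attached to them are $H$-deep. Apply Transfer with $\mu=\mu'=G$ and $m=A(\bar d)$.

Any $\lambda'$ as in the rule has its root label in $A(\bar d)$. So it extends to a valid labelling of all of $A$ respecting $G$. Hence $\lambda(x)=\lambda'(x)\subseteq g(x)$ for $x\in X$. The inferred message is therefore included in $R(d)$, which proves the claim.

In particular, for a downward seam $u$ of $R$, the messages $R(h)$ at the holes of $u|D$ form a forced boundary. They propagate to $R(u)$. By the definition of $G$,
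$$G(u)\subseteq R(u).\tag{1}$$

**Step 2. If $d$ points up in $R$ and has height $k$, then $R(d)$ is forced.**

Now $d$ lies in the block $A$ that contains $x_0$. Let $B$ be the part of $A$ beyond $d$. Let $B_0$ be the path of $k$ nodes from $d$ up to $x_0$, and let $X=\{x_0\}$. The piece attached at $x_0$ is $H$-deep. The other holes of $B_0$ point down and have height at most $k$, so the pieces attached there are $D$-deep. Apply Transfer with $\mu=\mu'=G$ and $m=A(\bar d)$.

As in Step 1, any $\lambda$ as in the rule satisfies $\lambda(x_0)\subseteq g(x_0)$. At each seam $u$ of $R$ that is a hole of $B$, we have $\lambda(u)\in G(u)\subseteq R(u)$ by (1). So the restriction of $\lambda$ to $R$ extends below these seams, staying within $g$ at the cuts. Thus $\lambda(d)\in R(d)$, which proves the claim.

Let $u$ now be an upward seam of $R$. The holes of $u|D$ are one upward edge of height $H-D=k$ and downward edges of heights between $k$ and $H+D$. By Steps 1 and 2, their messages $R(h)$ are forced. So (1) also holds for upward seams.

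**Step 3. The labellings of the regions fit together.**

Let $x$ be an open edge of $R$, lying in the block $A$. Restrict $g_A$ to the common part of $A$ and $R$. Each open edge of this part is either a cut, labelled by $g$, or a seam $u$ pointing out of $A$, labelled by a member of $G(u)\subseteq R(u)$. The restriction therefore extends to a valid labelling of $R$ that is within $g$ on all open edges and equals $g(x)$ at $x$.

Hence the largest valid labelling of $R$ that is within $g$ on the open edges equals $g$ on all of them. These largest labellings agree on the cuts. Together they form a valid labelling $\lambda_\eta$ of the tree.

**Step 4. The union is a local rule.**

Put $f(d)=\bigcup_\eta\lambda_\eta(d)$, where $\eta$ ranges over all height functions. This labelling is valid.

For any edge $d$, some $\eta$ makes $d$ a cut, say in the block $A$. By Lemma 19, $A(d)$ and $A(\bar d)$ share an adequate label. This label extends to a valid labelling of $A$ respecting $G$, so it is included in $g(d)=\lambda_\eta(d)$. Hence $f(d)$ is adequate.

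The label $\lambda_\eta(d)$ is determined by a region containing $d$, the blocks meeting that region, and the pieces $u|D$ at their open edges. Paths within a region or block have at most $4H$ nodes. So the label is determined by the $9H$-neighbourhood of $d$ and the heights there. These heights extend to every other tree containing that neighbourhood. Thus $f(d)$ depends only on the neighbourhood. ∎

### 4.3 Decidability and synthesis

It remains to bound $k$. Put
$$\ell=2|T||N|\cdot2^{2|Q|(2|Q|+1)}.$$
This bounds the number of pairs of a sort and a simple message on $Q\times\{0,1\}$, and also the number of simple judgements.

**Lemma 22 (Stabilization).** For $k\ge\ell$, the $k$-derivable and the $\ell$-derivable judgements coincide. They can be computed in time $2^{2^{O(n)}}$.

*Proof.* Fix a set $\mathcal C$ of simple judgements. We describe the simple judgements obtainable from $\mathcal C$ by one rule.

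Identify subsets of $Q\times\{0,1\}$ with pairs of labels, and call messages on this set *pair messages*. All messages below carry sorts, which must match. For a set $\mathcal S$ of messages, let ${\uparrow}\mathcal S$ be the set of their simple supersets.

Given pair messages at the holes of a rooted piece, consider the pairs of valid labellings respecting them. Their pairs of root labels form a pair message. Let $\Phi(\mathcal S)$ consist of the simple supersets of the pair messages obtained in this way from one-node pieces and members of $\mathcal S$. By Lemma 16,
$$\Phi(\mathcal S)=\Phi({\uparrow}\mathcal S).\tag{2}$$

Define
$$\mathcal A_k={\uparrow}\{B[\mu]\times B[\mu']:B\text{ is }k\text{-deep and }\mu,\mu'\text{ are taken from }\mathcal C\}.$$
Split off the first node of $B$ and use (2). This shows that $\mathcal A_0$ is the least $\Phi$-closed set containing ${\uparrow}\{c\times c':c,c'\in\mathcal C\}$, and that $\mathcal A_{k+1}=\Phi(\mathcal A_k)$. The sequence is decreasing by definition, and each term determines the next. It is therefore constant from index $\ell$ on.

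Next take the data $B_0,B,X,\mu,\mu'$ of Transfer, with boundaries from $\mathcal C$, with $k$-deep attachments, and with the edges of $X$ at depth at least $j$. The pairs $(\lambda(\mathrm{root}),\lambda'(\mathrm{root}))$, without the condition involving $m$, form a pair message. Let $\mathcal B_{j,k}$ be the set of simple supersets of all such pair messages.

If $B_0$ is a single edge, that edge may belong to $X$ only when $j=0$. Otherwise we can split off the first node of $B_0$. Let $\Delta$ be the set of pairs of equal labels. By Lemma 16, $\mathcal B_{0,k}$ is the least $\Phi$-closed set containing $\mathcal A_k$ and ${\uparrow}\{m\cap\Delta:m\in\mathcal A_k\}$, and
$$\mathcal B_{j+1,k}=\mathcal A_k\cup\Phi(\mathcal B_{j,k}).$$
This sequence is decreasing in $j$, hence constant from $j=\ell$ on. It depends on $k$ only through $\mathcal A_k$. So $\mathcal B_{k,k}=\mathcal B_{\ell,\ell}$ for $k\ge\ell$.

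By Lemma 16 once more, the simple messages obtainable by one $k$-rule are the simple supersets of:

- for Propagation, the first projections of members of $\mathcal A_0$;
- for Meet, the sets $\{L:(L,L)\in m\}$ with $m\in\mathcal A_k$;
- for Transfer, the sets $\{L:(L,L')\in m\text{ for some }L'\in c\}$, with $m\in\mathcal B_{k,k}$ and $c\in\mathcal C$ of the opposite sort.

This operation on $\mathcal C$ is the same for all $k\ge\ell$, and hence so is derivability.

The derivable judgements are reached after at most $\ell$ applications of the operation. Each needs $O(\ell)$ evaluations of $\Phi$. To evaluate $\Phi$ we inspect $2^{O(n^2)}$ one-node pieces, $\ell^{O(n)}$ choices of messages, and $2^{O(n|Q|)}$ pairs of labellings. The remaining steps are exhaustive searches within the same bounds. The total time is $2^{2^{O(n)}}$. ∎

**Theorem 23 (Decidability and synthesis).** For a task $\Pi$ of size $n$, the following are equivalent.

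1. On every model of $\varphi$, some update model performs $\Pi$.
2. Some update model solves $\Pi$.
3. There is no $\ell$-clash.
4. Some update model with at most $3^n$ actions and depth $2^{2^{O(n)}}$ solves $\Pi$.

These conditions are decidable in time $2^{2^{O(n)}}$. When they hold, a solution as in (4) can be computed.

*Proof.* Assume (1). Lemma 13 gives a local rule, whose radius $k$ we may take to be at least $\ell$. By Theorem 18 there is no $k$-clash, and Lemma 22 gives (3).

Assume (3). Theorem 21 and Lemma 14 give (4), with depth at most $9(|Q|+2)\ell+n$. The construction is effective: the forced messages are computable, and there are finitely many neighbourhoods, each with finitely many height functions modulo $2H$.

The implications from (4) to (2) and from (2) to (1) are immediate. Lemma 22 decides (3) within the stated time. ∎

In particular, provisionality is decidable. A provisional contradiction has a single repair that works in every model of the constraint, and an eternal one has a finite refutation.

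## 5 Lower bounds

We use a succinct form of the safety delay games of [12].

**Definition 24 (Game).** A *game* consists of Boolean formulas $\iota(x)$ and $\tau(x,\sigma,x')$, where states $x,x'$ and letters $\sigma$ are bit vectors. It is *won with lookahead $k$* if the player can choose each $x_j$ as a function of $\sigma_0,\dots,\sigma_{j+k}$ so that, for every input $\sigma_0\sigma_1\cdots$, we have $\iota(x_0)$ and $\tau(x_j,\sigma_j,x_{j+1})$ for all $j$.

**Lemma 25.** It is 2EXPTIME-hard to decide whether a game is won with some lookahead. Moreover, there are games of size polynomial in $m$ that are won, but only with lookahead at least $2^{2^m}$.

*Proof.* We adapt [12, Theorem 4.3]. Since 2EXPTIME is alternating exponential space [5], take an alternating machine for a 2EXPTIME-complete language that uses exponential space $L$. Assume that all its computations halt, and that every non-halting configuration has successors numbered $0$ and $1$. Encode configurations as words of length $L$, so that each symbol of successor $v$ is determined by $v$ and three adjacent symbols of its predecessor.

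The input of the game is read in *rows*. A row consists of $L$ symbols followed by an instruction $0$, $1$ or *wait*. Each letter is decoded as a symbol or an instruction according to its position. The first row should be the initial configuration. Each later row should be the successor named by the preceding instruction, or a copy if that instruction is *wait*.

The player's state stores the position in the row, whether the row is the first, the last three symbols, the last instruction, and the machine state seen in the row. It also stores two items that she chooses:

- a *request* bit, chosen at the start and immediately after each instruction $0$ or $1$;
- optionally an *accusation*, which records a position and the three symbols around it, is compared with the next row, and is then discarded.

She enters a safe sink in four cases: the first row deviates from the initial configuration; an accusation reveals an incorrect symbol; a completed row is rejecting; or a universal row ends with the bit opposite to her request. Otherwise, on completing an accepting row, she has no move.

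States have polynomially many bits, and the transition relation is computed by a polynomial-size circuit. Storing the gate values in additional bits of the next state turns this circuit into a formula.

Suppose that the machine rejects. With lookahead $2L+2$ the player can accuse the first incorrect symbol, and request a rejecting successor at every new universal row. Until she enters the sink, all completed rows are configurations from which the machine rejects. So she wins.

Suppose that the machine accepts, and fix a strategy with any lookahead. Supply correct rows, repeating each with *wait* until her request is determined. Follow the request at universal rows, and choose an accepting successor at existential rows. She never enters the sink and eventually has no move. Since 2EXPTIME is closed under complement, hardness follows.

For the second claim, use a deterministic machine that counts to $2^{2^m}$ in space $O(2^m)$ and then accepts. Remove *wait*, and let the request be chosen only at the start. On completing the accepting row, let the player enter the sink if its instruction equals her request. She wins with lookahead covering the whole computation. With lookahead below $2^{2^m}$, her request is fixed before she sees that instruction, so she loses on some correct input. ∎

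**Theorem 26.** Deciding whether a contradiction is provisional under a constraint is 2EXPTIME-complete, even for a contradiction in a single atom. There are constraints of size polynomial in $m$ under which such a contradiction is provisional, but every solution of the repair task has depth at least $2^{2^m}$.

*Proof.* The upper bound is Theorem 23. Take a game. By adding an unreachable state, assume that some $x_*$ satisfies $\tau(x_*,\sigma,x_*)$ for all $\sigma$.

We use two agents $a,b$. The atoms are $\mathit{in}$, $\mathit{out}$, $\mathit{start}$, an atom $y_j$ for each state bit, and atoms $\vec z$ for the letter. Put
$$X_j:=\hat K_ay_j,\qquad\Box\gamma:=K_a(\mathit{out}\to K_b(\mathit{in}\to\gamma)),\qquad\Diamond\gamma:=\neg\Box\neg\gamma.$$
Let $\varphi_0$ say that all these atoms are consistent, that $\mathit{in}$, $\mathit{out}$ and the $y_j$ are mutually exclusive, and that $\mathit{in}\to(\Diamond\neg\mathit{start}\wedge\bigwedge_jX_j)$. Let
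$$\psi_0:=\mathit{in}\to\Big(\Diamond\top\wedge\bigwedge_j(\Box X_j\vee\Box\neg X_j)\wedge\tau(\vec X,\vec z,\Box\vec X)\wedge(\mathit{start}\to\iota(\vec X))\Big).$$
Let $\Pi_0$ be the task $(\varphi_0,\top,\psi_0,\top,\rho)$ in which every $\rho_p$ is the identity. With a fresh atom $f$, put
$$\varphi:=\Big(\bullet f\to\big(\varphi_0\wedge\bigwedge_iK_i{\bullet f}\big)\Big)\wedge(\circ f\to\psi_0).$$
These formulas have polynomial size. By Lemma 25 and Theorem 23, it suffices to prove three implications.

**(i) If the game is won, $\Pi_0$ is solvable.** Fix a winning strategy with lookahead $k$. Let $\Omega$ contain the pairs $(x_j,\sigma_j\cdots\sigma_{j+k})$ occurring in its plays, and all pairs $(x_*,u)$ with $u$ a word of length $k+1$. Let $\pi_u$ say that the current world is an $\mathit{in}$-world starting a $\Diamond$-path that spells $u$, whose later worlds satisfy $\neg\mathit{start}$. Put
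$$\theta_x:=(\mathit{start}\to\iota(x))\wedge\bigvee_{(x,u)\in\Omega}\pi_u.$$
In a model of $\varphi_0$ every such path can be prolonged. Hence each $\mathit{in}$-world satisfies some $\theta_x$. Also, each world satisfying $\theta_x$ satisfies $\tau(x,\vec z,x')\wedge\Diamond\theta_{x'}$ for some $x'$.

Take the following actions, without factual change.

| Action | Precondition |
|---|---|
| $(\mathit{in},x,x')$ | $\theta_x\wedge\tau(x,\vec z,x')\wedge\Diamond\theta_{x'}$ |
| $(\mathit{out},x,x')$ | $\mathit{out}$ |
| $(y_j,x,x')$, if bit $j$ of $x$ is $1$ | $y_j$ |
| idle | $\neg\mathit{in}$ |

Agent $a$ confuses triples with the same $x,x'$. For each $x'$, agent $b$ confuses all actions of the forms $(\mathit{out},\cdot,x')$ and $(\mathit{in},x',\cdot)$. No other distinct actions are confused.

Every world has an executable action. At a pair $(w,(\mathit{in},x,x'))$, the formulas $\vec X$ take the values $x$. This pair has a $\Diamond$-successor, and $\vec X$ takes the values $x'$ at all its $\Diamond$-successors. So the product satisfies $\psi_0$.

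**(ii) If $\Pi_0$ is solvable, so is the repair of $f$ under $\varphi$.** In a model of $\varphi$, the value of $\bullet f$ is constant on each connected component. Take a solution of $\Pi_0$, add $\bullet f$ to its preconditions, and let its actions set $f$ to $0$. Add a publicly recognizable action with precondition $\circ f$ that changes nothing. Components satisfying $\bullet f$ become models of $\psi_0\wedge\circ f$, and the others are unchanged. Both kinds then satisfy $\varphi\wedge\circ f$.

**(iii) A solution of this repair task of depth $d$ wins the game with lookahead $d$.** Given an input, form a model whose $l$-th $a$-class consists of an $\mathit{in}$-world $w_l$ carrying $\sigma_l$, an $\mathit{out}$-world $v_l$, and one world for each $y_j$. The sets $\{v_l,w_{l+1}\}$ are $b$-classes, and all remaining classes are singletons. Let $\mathit{start}$ hold only at $w_0$, and give $f$ the value $\frac12$ everywhere. This is a model of $\varphi$. The repair preserves the atoms of $\varphi_0$ and establishes $\psi_0$.

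Order the actions. Let $e_0$ be the first action executable at $w_0$. Let $e_{l+1}$ be the first action such that $(w_{l+1},e_{l+1})$ is a $\Diamond$-successor of $(w_l,e_l)$. The player takes as $x_l$ the values of $\vec X$ at $(w_l,e_l)$. These depend only on executability in the $a$-classes up to the $l$-th, and hence only on $\sigma_0,\dots,\sigma_{l+d}$. By $\psi_0$, she wins. ∎

## 6 Common knowledge and faulty agents

### 6.1 Classical synthesis with common knowledge

Consider two-valued S5, and let $C$ denote common knowledge among all agents. In this subsection, action models are finite, have equivalence relations, have no postconditions, and have preconditions without $C$.

**Theorem 27.** Given epistemic formulas $\varphi,\alpha,\psi,\beta$ without $C$, it is 2EXPTIME-complete to decide whether some action model $U$ makes
$$(\alpha\wedge C\varphi)\to\bigvee_{e\in E}\langle U,e\rangle(\beta\wedge C\psi)\tag{3}$$
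valid. If one exists, it can be computed.

*Proof.* Let $\Pi$ be the task $(\varphi\wedge\bigwedge_{p\in P_0}\circ p,\alpha,\psi,\beta,\rho)$ in which every $\rho_p$ is the identity. We show that $U$ exists iff $\Pi$ is solvable. Theorem 23 then gives the upper bound, and the tasks $\Pi_0$ of Theorem 26 give hardness. In both directions we may replace atoms outside $P_0$ by $\bot$.

Given a solution of $\Pi$, drop its postconditions and replace subformulas $\bullet\gamma$ by $\bot$. Applying (T1) and (T3) to the connected component of a world yields (3).

Conversely, let $U$ make (3) valid. Some components of a product may still violate $\psi$, and we must remove them by preconditions. Choose $k$ at least the modal depth of $\varphi$, $\alpha$, the preconditions, and static equivalents of all $[U,e]\psi$ and $[U,e]\beta$.

Let $F$ be the finite model whose worlds are the complete depth-$k$ theories over $P_0$ realized in models of $\varphi$. Two theories are $\sim_i$-related if they contain the same formulas $K_i\gamma$. As in Lemma 9, each world of $F$ satisfies its own theory, so $F\vDash\varphi$. Define $U'$ by giving $e$ as precondition the disjunction of the theories $x$ such that $(x,e)$ is a world of $F\otimes U$ satisfying $C\psi$.

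Let $M\vDash\varphi$. Sending each world to its theory induces a map $M\otimes U\to F\otimes U$ that preserves the relations and the truth values of $\psi$ and $\beta$. The model $M\otimes U'$ is the preimage of the components on which $\psi$ holds throughout. It is therefore a union of components of $M\otimes U$, and it satisfies $\psi$. This is (T1). Condition (T2) is trivial, and (T3) follows from (3) applied to $F$. ∎

### 6.2 Faulty agents

In [13], faulty agents are represented by symmetric and transitive relations, with $K_i\gamma$ taking value $1$ where nothing is accessible. Tasks make equal sense for such KB4 models and KB4 update models.

**Corollary 28.** Solvability of tasks over KB4 is 2EXPTIME-complete.

*Proof.* For hardness, add $\bigwedge_i\neg K_i\bot$ to $\varphi$ and $\psi$. The models of $\varphi$ are then S5 models. In a solution, actions lacking a loop are never executable on them and can be deleted.

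For the upper bound, take fresh atoms $l_i$, read as "$i$ is alive". Let $\gamma^+$ result from $\gamma$ by recursively replacing $K_i\delta$ with $l_i\to K_i\delta^+$. Put
$$\theta=\bigwedge_i(\circ l_i\wedge(l_i\to K_il_i)).$$
For an S5 model $M$ of $\theta$, obtain $M^-$ by deleting the $i$-arrows at worlds where $l_i$ is $0$. Then $\gamma^+$ has the same value in $M$ as $\gamma$ has in $M^-$. Consider the S5 task with formulas $\theta\wedge\varphi^+,\alpha^+,\theta\wedge\psi^+,\beta^+$. It permits the old changes, and lets each $l_i$ stay unchanged or drop from $1$ to $0$.

Given a KB4 solution $U$, translate its formulas, set $l_i$ to $0$ at actions without an $i$-loop, and add all loops. The result $U^+$ preserves $\theta$ and satisfies $(M\otimes U^+)^-=M^-\otimes U$, up to the fresh atoms. So it solves the S5 task.

Conversely, take an S5 solution $U$ of the form in Lemma 14. Delete the $i$-arrows at actions that set $l_i$ to $0$. In its formulas, replace $K_i\gamma$ by $\gamma\wedge K_i\gamma$ and then $l_i$ by $\neg K_i\bot$. Call the result $U^-$. For a KB4 model $M$, obtain $M^+$ by marking the worlds with an $i$-loop by $l_i$ and then adding all loops. Then $M\otimes U^-=(M^+\otimes U)^-$, up to the fresh atoms. So $U^-$ solves the KB4 task, and Theorem 23 applies. ∎

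## 7 Conclusion

For finite update models over multi-agent S5LFI1, the distinction between provisional and eternal contradictions is decidable and 2EXPTIME-complete. Provisional contradictions admit a uniform, computable repair. Eternal ones admit a finite refutation, even when, as in Example 7, every finite model can be repaired.

Our repairs may convey information, and Lemma 14 relies on this. We have not treated repairs that must preserve all of the agents' uncertainty, nor goals with nested or negated common knowledge, nor the arrow-adding updates suggested in [13].

## References

1. *Constant-time solvability of locally checkable problems on trees is undecidable, and so is the solvability of synchronous Byzantine tasks with five processes.* arXiv:2612.12370, 2026.
2. A. Balliu et al. Locally checkable problems in rooted trees. arXiv:2102.09277, 2021.
3. W. Carnielli, J. Marcos and S. de Amo. Formal inconsistency and evolutionary databases. *Logic and Logical Philosophy* 8, 2000.
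4. W. Carnielli and A. Rodrigues. An epistemic approach to paraconsistency: a logic of evidence and truth. *Synthese* 196, 2019.
5. A. Chandra, D. Kozen and L. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
6. Y.-J. Chang and S. Pettie. A time hierarchy theorem for the LOCAL model. *SIAM Journal on Computing* 48, 2019.
7. H. van Ditmarsch, W. van der Hoek, B. Kooi and L. B. Kuijer. Arrow update synthesis. arXiv:1802.00914, 2018.
8. H. van Ditmarsch and B. Kooi. Semantic results for ontic and epistemic change. In *Logic and the Foundations of Game and Decision Theory (LOFT 7)*, 2008.
9. T. French, J. Hales and E. Tay. A composable language for action models. arXiv:1406.2103, 2014.
10. J. Hales. Arbitrary action model logic and action model synthesis. In *Proceedings of LICS*, 2013.
11. M. Holtmann, Ł. Kaiser and W. Thomas. Degrees of lookahead in regular infinite games. arXiv:1209.0800, 2012.
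12. F. Klein and M. Zimmermann. How much lookahead is needed to win infinite games? arXiv:1412.3701, corrected version, 2017.
13. R. Ongaratto and H. van Ditmarsch. The dynamic turn in paraconsistency. arXiv:2607.19906, 2026.
14. P. Pawlowski. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898, 2026.
15. V. Salo and I. Törmä. Category theory of symbolic dynamics. *Theoretical Computer Science* 567, 2015.
16. J. C. Shepherdson. The reduction of two-way automata to one-way automata. *IBM Journal of Research and Development* 3, 1959.
17. F. Wolter and M. Zakharyaschev. Undecidability of the unification and admissibility problems for modal and description logics. *ACM Transactions on Computational Logic* 9(4), 2008.
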